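# From Ideal to Unreliable Links: Sharp Size-Independent Margins for Compositional Data-Driven Safety Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional framework of Akbarzadeh, Nejati and Lavaei certifies the safety of a network of unknown polynomial subsystems from noisy data, provided that all links are ideal. We ask by what *factor* its compositionality condition must be over-satisfied for the same controllers to remain safe over *unreliable* links. We consider subsystems with $n$ states, each receiving the sum of its neighbors' states through a known coupling matrix of condition number at most $\chi$. Let
$$\beta=\sqrt{\tfrac12\Big(1+\sqrt{1+(n-1)\chi^2}\Big)}.$$
For every network size and topology, the factor $(1+\beta)/2$ protects against arbitrary time-varying link loss. The factor $\beta$ protects against arbitrary constant delays on initially empty links. Both factors are *exact* in the worst case when $n\ge4$, and when $n=3$ and $\chi\le2$: for any smaller factor, some certified network has all of its subsystems driven into their unsafe sets. As $\chi\to\infty$, the optimal factors grow like $\chi^{1/3}$ for $n=3$ and like $\ln\chi$ for $n=2$. We also give a certified ring of eight identical subsystems that becomes unsafe when one edge is cut.

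## 1 Introduction

Direct data-driven methods design controllers from measured trajectories without first identifying a model (De Persis and Tesi, 2020). Together with barrier certificates (Prajna and Jadbabaie, 2004), they give safety guarantees over an infinite horizon. For large networks, dissipativity reasoning reduces the design to local problems and one linear matrix inequality (LMI) involving the topology (Arcak et al., 2016).

Akbarzadeh et al. (2024) combine these tools. Each subsystem obtains a *control storage certificate* (CSC) and a decentralized controller from one noisy trajectory. If the compositional conditions hold, the sum of the CSCs is a *control barrier certificate* (CBC) for the network. The links are assumed to be ideal, and data loss and delays are left for future work.

One might expect a lost link to be harmless, since the topology has nonnegative entries and the local design treats neighbors as disturbances. This is false. The LMI can rely on cancellations between neighbors, and losing a link can remove such a cancellation. Deleting entries of a general $N\times N$ matrix can multiply its norm by a factor of order $\sqrt N$, so it is not evident that any fixed amount of slack is enough.

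Classical approaches to link failures change the test. Connective stability bounds every link separately and imposes an M-matrix condition (Šiljak, 1978). The matrix cube theorem gives a nearly tight robust LMI, with an extra matrix variable for each uncertain parameter (Ben-Tal and Nemirovski, 2002). Our question is what the *nominal* test already guarantees. To our knowledge, it has not been studied.

**Key contributions.** We say that a certificate has *margin* $\kappa$ if the compositional LMI holds with the topology multiplied by $\kappa$. For links that carry full states, and coupling matrices of condition number at most $\chi$, we find the following least margins valid for all sizes and topologies. Asymptotic statements refer to $\chi\to\infty$.

| States per subsystem | Time-varying link loss | Constant delays, initially empty links |
|---|---|---|
| $n=1$ | $1$ | $1$ |
| $n=2$ | $\frac1\pi\ln\chi+O(\ln\ln\chi)$ | of order $\ln\chi$ |
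| $n=3$ | of order $\chi^{1/3}$ | of order $\chi^{1/3}$ |
| $n\ge4$, or $n=3$ and $\chi\le2$ | exactly $(1+\beta)/2$ | exactly $\beta$ |

The sufficient margins depend only on quantities known before data are collected, and they add no decision variables. The lower bounds are witnessed by unsafe trajectories, so a different analysis of the same controllers cannot improve them.

Several ideas in the proofs come from other areas. Polynomial majorants and positive definite kernels on spheres are standard for spherical codes and projection constants (Delsarte et al., 1977; König and Tomczak-Jaegermann, 1994). Feige and Schechtman (2002) use graphs on spheres as extremal examples, and we sample such graphs as in Lovász and Szegedy (2006). The logarithm for $n=2$ is that of triangular truncation (Kwapień and Pełczyński, 1970; Srinivasan and Yehudayoff, 2023). A related jump from logarithmic to polynomial behavior between dimensions two and three, measured in matrix size, is known in communication complexity (Hatami et al., 2022; Ahmed et al., 2024).

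## 2 Problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. We set $t_+=\max\{t,0\}$ and $\operatorname{cond}(D)=\|D\|\|D^{-1}\|$. The block matrix with blocks $K_{ij}$ is $\{K_{ij}\}$. For a scalar matrix $\theta$, we set $\theta\circ K=\{\theta_{ij}K_{ij}\}$. Throughout,
$$\tau=1+(n-1)\chi^2,\qquad \delta=\tau^{-1/4},\qquad \beta=\sqrt{(1+\sqrt\tau)/2}.$$
For $n\ge2$, $G_\ell$ is the Gegenbauer polynomial of degree $\ell$ for the unit sphere of $\mathbb R^n$, normalized by $G_\ell(1)=1$. The properties we need are collected in the Appendix.

### 2.2 Individual subsystems

For $i=1,\dots,N$, we consider
$$\dot x_i=A_i\Theta_i(x_i)x_i+B_iu_i+D_iw_i,\qquad x_i\in X_i\subseteq\mathbb R^n. \tag{2.1}$$
Here $\Theta_i(x_i)x_i$ is a vector of monomials, $A_i$ and $B_i$ are unknown, and $D_i\in\mathbb R^{n\times n}$ is known. The inputs are not constrained. The initial and unsafe sets are $X_{0_i},X_{a_i}\subseteq X_i$.

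One trajectory provides $\mathcal T$ samples of $u_i$, $w_i$, $\Theta_i(x_i)x_i$ and a noisy measurement of $\dot x_i$. These form the columns of $\mathcal U_i$, $\mathcal W_i$, $\mathcal N_i$ and $\mathcal X^1_i$, where $\mathcal N_i$ has full row rank. With unknown noise $\Phi_i$ and a known bound $\Psi_i$, we have
$$\mathcal Y_i:=\mathcal X_i^1-D_i\mathcal W_i=A_i\mathcal N_i+B_i\mathcal U_i+\Phi_i,\qquad \Phi_i\Phi_i^\top\preceq\Psi_i\Psi_i^\top. \tag{2.2}$$

### 2.3 Interconnected networks

As in all benchmarks of Akbarzadeh et al. (2024), the topology is $\mathbb M=\{a_{ij}I_n\}$, with $a_{ij}\in\{0,1\}$ and $a_{ii}=0$.

**Definition 2.1.** The links are

- *ideal* if $w_i(t)=\sum_ja_{ij}x_j(t)$;
- *lossy* if $w_i(t)=\sum_j\theta_{ij}(t)a_{ij}x_j(t)$, with measurable $\theta_{ij}(t)\in[0,1]$;
- *delayed* if $w_i(t)=\sum_ja_{ij}x_j(t-d_{ij})$, with constants $d_{ij}\ge0$ and $x_j(t):=0$ for $t<0$.

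Let $X$, $X_0$ and $X_a$ be the products of the corresponding local sets. A closed-loop network is *safe* if no solution starting in $X_0$ reaches $X_a$ while remaining in $X$. It is *safe under loss* if this holds for all $\theta(\cdot)$, and *safe under delay* if it holds for all $(d_{ij})$.

### 2.4 Control storage and barrier certificates

We now recall the conditions of Akbarzadeh et al. (2024, Sections 3 and 4), with one additional parameter.

**Definition 2.2.** The network is *certified with margin* $\kappa\ge1$ if there are matrices $P_i\succ0$, matrix polynomials $\mathcal H_i$, positive constants $\alpha_i,\pi_i,\lambda_i,\eta_i,\mu_i$, and symmetric matrices $\bar Z_i=\{\bar Z_i^{rr'}\}_{r,r'=1,2}$ with $\bar Z_i^{22}\preceq0$, satisfying the following conditions.

(a) $\mathcal N_i\mathcal H_i(x_i)=\Theta_i(x_i)P_i^{-1}$, and for all $x_i\in X_i$,
$$\begin{bmatrix}\bar Z_i^{22}-\mathcal G_i&\mathcal H_i^\top&\bar Z_i^{21}\\ \mathcal H_i&\alpha_iI&0\\ \bar Z_i^{12}&0&\bar Z_i^{11}-\pi_i^{-1}D_i^\top D_i\end{bmatrix}\succeq0, \tag{2.3}$$
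where $\mathcal G_i=\mathcal Y_i\mathcal H_i+\mathcal H_i^\top\mathcal Y_i^\top+\alpha_i\Psi_i\Psi_i^\top+\pi_iI+\lambda_iP_i^{-1}$.

(b) The CSC $\mathcal S_i(x_i)=x_i^\top P_ix_i$ is at most $\eta_i$ on $X_{0_i}$ and at least $\mu_i$ on $X_{a_i}$, and $\sum_i\eta_i<\sum_i\mu_i$.

(c) The supply rates $s_i(w_i,x_i)=[w_i;P_ix_i]^\top\bar Z_i[w_i;P_ix_i]$ satisfy
$$\sum_i s_i\Big(\kappa\sum_ja_{ij}x_j,\;x_i\Big)\le0\qquad\text{for all }x\in\mathbb R^{nN}. \tag{2.4}$$

The associated controllers are $u_i=\mathcal U_i\mathcal H_i(x_i)P_ix_i$.

Condition (2.4) is the compositional LMI with $\kappa\mathbb M$ in place of $\mathbb M$. For $\kappa=1$, Theorem 4.1 of that paper shows that $\mathcal B=\sum_i\mathcal S_i$ is a CBC when the links are ideal.

> **Problem 2.3.** Let $\kappa_{\rm loss}(n,\chi)$ be the infimum of all $\kappa\ge1$ with the following property: every network, of any size, with $n$ states per subsystem and $\operatorname{cond}(D_i)\le\chi$, that is certified with margin $\kappa$, is safe under loss. Define $\kappa_{\rm del}(n,\chi)$ in the same way for delay. Determine these two numbers.

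## 3 Sufficient margins for data-driven CSCs

We first show that the cross terms of the supply rate can be removed.

**Lemma 3.1.** Suppose Definition 2.2(a) holds, and let $E_i=D_i/\sqrt{\pi_i}$. There is $Q_i\succeq0$ such that the closed-loop Lie derivative satisfies
$$\mathsf L\mathcal S_i\le-\lambda_i\mathcal S_i+\|E_iw_i\|^2-x_i^\top Q_ix_i\qquad(x_i\in X_i,\ w_i\in\mathbb R^n), \tag{3.1}$$
and $\|E_iw_i\|^2-x_i^\top Q_ix_i\le s_i(w_i,x_i)$ for all $w_i,x_i\in\mathbb R^n$.

**Proof.** We drop the index. By (2.3), $\Gamma=\bar Z^{11}-E^\top E\succeq0$, and $\bar Z^{12}=\Gamma L$ for some constant matrix $L$. The Schur complement of (2.3) gives
$$\mathcal G+\alpha^{-1}\mathcal H^\top\mathcal H\preceq-\bar Q,\qquad \bar Q:=L^\top\Gamma L-\bar Z^{22}\succeq0.$$
Set $Q=P\bar QP$ and $y=Px$. By (2.2), the closed loop is $\dot x=(\mathcal Y-\Phi)\mathcal Hy+Dw$. Applying Young's inequality to $-2y^\top\Phi\mathcal Hy$ and to $2y^\top Dw$, we get
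$$\mathsf L\mathcal S\le y^\top(\mathcal G+\alpha^{-1}\mathcal H^\top\mathcal H)y-\lambda\mathcal S+\|Ew\|^2,$$
which implies (3.1). Finally,
$$s(w,x)-\|Ew\|^2+x^\top Qx=(w+Ly)^\top\Gamma(w+Ly)\ge0.\qquad\blacksquare$$

Safety over unreliable links now reduces to a comparison of norms.

**Lemma 3.2.** Let the network be certified with margin $\kappa$. For $\epsilon>0$, set $R_j=(Q_j+\epsilon I)^{-1/2}$ and $K=\{a_{ij}E_iR_j\}$. Consider the inequality
$$\|\theta\circ K\|\le\kappa\|K\|\qquad\text{for all }\epsilon>0. \tag{3.2}$$
If (3.2) holds whenever all $\theta_{ij}\in[0,1]$, the network is safe under loss. If it holds for all complex $\theta$ with $|\theta_{ij}|\le1$, the network is safe under delay.

**Proof.** Lemma 3.1 and (2.4) give $\|K\|\le1/\kappa$, so (3.2) gives $\|\theta\circ K\|\le1$.

For lossy links, apply this bound to the vector $(R_j^{-1}x_j)_j$ and let $\epsilon\to0$. This yields $\sum_i\|E_iw_i\|^2\le\sum_ix_i^\top Q_ix_i$. Summing (3.1), we obtain $\mathsf L\mathcal B\le-(\min_i\lambda_i)\mathcal B$.

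For delayed links, fix $t_1$ and truncate the signals $R_j^{-1}x_j$ to $[0,t_1]$. The causal map from these signals to $(E_iw_i)_i$ has frequency response $\{e^{-\mathrm i\omega d_{ij}}\}\circ K$, whose norm is at most one. Plancherel's theorem and $\epsilon\to0$ give
$$\int_0^{t_1}\sum_i\|E_iw_i\|^2\,dt\le\int_0^{t_1}\sum_ix_i^\top Q_ix_i\,dt.$$

In both cases $\mathcal B(x(t_1))\le\mathcal B(x(0))\le\sum_i\eta_i<\sum_i\mu_i$. Hence $x(t_1)\notin X_a$. $\blacksquare$

The next lemma is the main estimate. It places no restriction on the matrices $R_j$, which depend on the data.

**Lemma 3.3.** Let $K=\{a_{ij}E_iR_j\}$, where $a_{ij}\ge0$, the matrices $E_i\in\mathbb R^{n\times n}$ satisfy $\operatorname{cond}(E_i)\le\chi$, and the $R_j$ are real matrices with $n$ rows.

(i) If $\theta$ is complex with $|\theta_{ij}|\le1$, then $\|\theta\circ K\|\le\beta\|K\|$.

(ii) If all $\theta_{ij}\in[0,1]$, then $\|\theta\circ K\|\le\frac{1+\beta}2\|K\|$.

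(iii) Let $n\ge2$, $b\ge0$ and $h=\sum_\ell h_\ell G_\ell$ with $\sum_\ell|h_\ell|<\infty$. Suppose that $t_+\le b+t\,h(t)$ on $[-1,1]$. If all $\theta_{ij}\in[0,1]$, then
$$\|\theta\circ K\|\le\Big(b\sqrt\tau+\sum_\ell|h_\ell|\Big)\|K\|.$$
For complex $\theta$ with $|\theta_{ij}|\le1$, four times this bound holds.

**Proof.** Let $x=(x_j)$ and $y=(y_i)$ be complex unit vectors. Write $E_i^\top y_i=\xi_ip_i$ and $R_jx_j=\zeta_jv_j$, with $\xi_i,\zeta_j\ge0$ and unit vectors $p_i,v_j\in\mathbb C^n$. Put $\omega_{ij}=a_{ij}\xi_i\zeta_j\ge0$ and $t_{ij}=p_i^*v_j$. Then
$$y^*(\theta\circ K)x=\sum_{i,j}\theta_{ij}\omega_{ij}t_{ij}.$$
We claim that, for all $b,b'\ge0$,
$$\sum_{i,j}\omega_{ij}\big(b+b'|t_{ij}|^2\big)\le\sqrt{(b+b')^2+(\tau-1)b^2}\;\|K\|. \tag{3.3}$$

To see this, test $K$ on the $n$ pairs of vectors
$$x_j^{(k)}=\overline{(v_j)_k}\,x_j,\qquad y_i^{(k)}=\xi_iE_i^{-\top}(bI+b'p_ip_i^*)e_k,\qquad k=1,\dots,n.$$
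We have
$$\sum_k y^{(k)*}Kx^{(k)}=\sum_{i,j}\omega_{ij}\,v_j^*(bI+b'p_ip_i^*)v_j,$$
which is the left side of (3.3). Also $\sum_k\|x^{(k)}\|^2=1$. Note that $\xi_iE_i^{-\top}p_i=y_i$ and $\xi_i\|E_i^{-1}\|\le\chi\|y_i\|$. Evaluating the Frobenius norm in an orthonormal basis containing $p_i$, we find
$$\sum_k\|y_i^{(k)}\|^2=\|\xi_iE_i^{-\top}(bI+b'p_ip_i^*)\|_F^2\le\big((b+b')^2+(n-1)\chi^2b^2\big)\|y_i\|^2.$$
The Cauchy–Schwarz inequality now gives (3.3).

(i) Take $b=\delta/2$ and $b'=1/(2\delta)$, so that $|t|\le b+b'|t|^2$. The square root in (3.3) equals $\frac12\sqrt{2+\delta^{-2}+\tau\delta^2}=\beta$.

(ii) Write $\theta_{ij}=\frac12+\frac12(2\theta_{ij}-1)$ and use (i).

(iii) For real $\theta$ we may take $x,y,p_i,v_j$ real. Then
$$y^\top(\theta\circ K)x\le b\sum_{i,j}\omega_{ij}+\sum_\ell h_\ell\sum_{i,j}\omega_{ij}t_{ij}G_\ell(t_{ij}).$$
By (3.3) with $b'=0$, the first term is at most $b\sqrt\tau\|K\|$. The addition theorem gives $G_\ell(p^\top v)=\sum_kY_k(p)Y_k(v)$ with $\sum_kY_k^2\equiv1$. Testing $K$ on the pairs $(Y_k(p_i)y_i)_i$ and $(Y_k(v_j)x_j)_j$ and summing over $k$ shows that each inner sum has modulus at most $\|K\|$.

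For the last assertion, split a complex $\theta$ into the positive and negative parts of its real and imaginary parts. $\blacksquare$

We can now state the first main result.

**Theorem 3.4.** Let $\operatorname{cond}(D_i)\le\chi$ for all $i$. A network certified with margin $(1+\beta)/2$ is safe under loss. A network certified with margin $\beta$ is safe under delay. Moreover,
$$\kappa_{\rm loss}(2,\chi)\le\frac12+\frac{1+\operatorname{arsinh}\sqrt\tau}{\pi},\qquad \kappa_{\rm loss}(3,\chi)\le C\chi^{1/3},$$
where $C$ is an absolute constant. Four times these two bounds hold for $\kappa_{\rm del}$.

**Proof.** The first two claims follow from Lemma 3.2 and Lemma 3.3(i)–(ii). For the others we apply Lemma 3.3(iii), taking for $h$ a Poisson mean of the indicator of $\{t>0\}$.

Let $n=2$, $0<r<1$ and $m=2r/(1-r^2)$. Set
$$h(\cos\vartheta)=\frac12+\frac2\pi\sum_{j\ge0}\frac{(-1)^jr^{2j+1}}{2j+1}\cos\big((2j+1)\vartheta\big)=\frac12+\frac1\pi\arctan(m\cos\vartheta).$$
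Then $\sum_\ell|h_\ell|=\frac12+\frac1\pi\ln\frac{1+r}{1-r}=\frac12+\frac1\pi\operatorname{arsinh}m$. For $t\ne0$,
$$t_+-t\,h(t)=\frac{|t|}\pi\arctan\frac1{m|t|}\le\frac1{\pi m}.$$
The choice $m=\sqrt\tau$ gives the stated bound.

Let $n=3$ and $\frac12\le r<1$. The Poisson mean has coefficients $h_0=\frac12$ and
$$h_\ell=\tfrac12r^\ell\big(G_{\ell-1}(0)-G_{\ell+1}(0)\big),\qquad \ell\ge1.$$
By (A.1), $h_\ell=O(r^\ell\ell^{-1/2})$, so $\sum_\ell|h_\ell|=O((1-r)^{-1/2})$.

If a unit vector $p$ has last coordinate $t$, then $h(t)$ is the harmonic measure of the upper hemisphere seen from $rp$. Every $v$ in the hemisphere opposite to $p$ satisfies $\|v-p\|\ge|t|$. In addition, $\|v-rp\|^2\ge r\|v-p\|^2$, and the cap $\{\|v-p\|\le s\}$ has area $\pi s^2$. The Poisson formula therefore gives, for $t\neq0$,
$$t_+-t\,h(t)\le|t|\,\frac{1-r^2}{4\pi r^{3/2}}\int_{|t|}^2\frac{2\pi s\,ds}{s^3}\le3(1-r).$$
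The choice $1-r=\frac12\chi^{-2/3}$ completes the proof. $\blacksquare$

Two further bounds allow singular coupling matrices.

**Lemma 3.5.** (i) If each subsystem has at most $\Delta\ge1$ incoming links, margin $\sqrt\Delta$ ensures safety under loss and under delay, for arbitrary $D_i$.

(ii) If all $D_i$ are nonzero multiples of one matrix $D$ of rank $r\ge1$, the first two claims of Theorem 3.4 hold with $(n,\chi)$ replaced by $(r,1)$.

**Proof.** (i) For $|\theta_{ij}|\le1$, we have $\|(\theta\circ K)x\|^2\le\Delta\sum_j\sum_i\|K_{ij}x_j\|^2\le\Delta\|K\|^2\|x\|^2$. Apply Lemma 3.2.

(ii) Write $E_i=c_iD$, and let the columns of $U$ be an orthonormal basis of the range of $D$. Replacing $K$ by $\{a_{ij}(c_iI_r)(U^\top DR_j)\}$ changes neither norm in (3.2). Apply Lemmas 3.2 and 3.3. $\blacksquare$

## 4 Construction of certified networks that become unsafe

### 4.1 Subsystems, data and local controllers

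Let $n\ge2$. For a unit vector $v\in\mathbb R^n$, put
$$E(v)=vv^\top+\chi^{-1}(I-vv^\top).$$
Given unit vectors $v_1,\dots,v_N$ and constants $c,\varepsilon>0$ and $\Lambda\ge1$, define
$$D_i=cE(v_i),\qquad Q_i=v_iv_i^\top+\Lambda(I-v_iv_i^\top),\qquad F_i=-\tfrac12\big((1+3\varepsilon)I+Q_i\big). \tag{4.1}$$
We use the subsystems $\dot x_i=u_i+D_iw_i$, for which $\Theta_i=I$ and $\operatorname{cond}(D_i)=\chi$. Let $X_i$ be any ball about the origin of radius at least $2$. Set $X_{0_i}=\{\|x_i\|\le1\}$ and $X_{a_i}=\{x_i\in X_i:\|x_i\|\ge2\}$.

**Lemma 4.1.** If $\|\{a_{ij}D_iQ_j^{-1/2}\}\|\le1/\kappa$, there are data from a single trajectory for which this network is certified with margin $\kappa$, with controllers $u_i=F_ix_i$.

**Proof.** Every smooth curve is a trajectory of the ideal network, with $u_i=\dot x_i-D_iw_i$. By Hermite interpolation we can thus prescribe the states and inputs at $2n$ sampling instants. Choose them so that $\mathcal N_i=[I\ \ 0]$ and $\mathcal U_i=[0\ \ I]$, and let the realized noise be zero. Then $\mathcal Y_i=[0\ \ I]$.

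Take $P_i=I$, $\mathcal H_i=[I;F_i]$, $\pi_i=1$, $\lambda_i=\varepsilon$ and $\alpha_i=(1+\|F_i\|^2)/\varepsilon$. Let the noise bound be $\Psi_i\Psi_i^\top=(\varepsilon/\alpha_i)I$. Then
$$\mathcal G_i+\alpha_i^{-1}\mathcal H_i^\top\mathcal H_i\preceq2F_i+(1+3\varepsilon)I=-Q_i.$$
Hence (2.3) holds with $\bar Z_i=\mathsf{blkdiag}(D_i^\top D_i,-Q_i)$. Condition (2.4) is the assumed norm bound. Condition (b) holds with $\eta_i=1$ and $\mu_i=4$. $\blacksquare$

We next show when these networks fail. Define the nonnegative matrices $C^\pm=\{a_{ij}(\pm v_i^\top v_j)_+\}$, and let $\rho_\pm$ be their smallest row sums. Let $\gamma$ be the norm of the $nN\times N$ matrix $\{a_{ij}E(v_i)v_j\}$.

**Lemma 4.2.** If $\gamma>0$, then
$$\kappa_{\rm loss}(n,\chi)\ge\frac{\rho_+}\gamma,\qquad \kappa_{\rm del}(n,\chi)\ge\frac{2\min\{\rho_+,\rho_-\}}\gamma.$$

**Proof.** As $\Lambda\to\infty$, we have $Q_j^{-1/2}\to v_jv_j^\top$. Thus, if $c\gamma<1/\kappa$, Lemma 4.1 applies for all large $\Lambda$.

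Write $b=1+\frac32\varepsilon$ and $\Pi=\mathsf{blkdiag}(I-v_iv_i^\top)$. Let $D$ and $F$ be the block diagonal matrices formed from $D_i$ and $F_i$. Then $F=-bI-\frac{\Lambda-1}2\Pi$. Split $\mathbb M=\mathbb M^++\mathbb M^-$, where $\mathbb M^-$ contains the links with $v_i^\top v_j<0$. We always start from $x_i(0)=v_i$, which lies in $X_{0_i}$.

We use the following limit. Suppose $\dot\xi=J\xi-\frac{\Lambda-1}2\Pi\xi$, where $\Pi$ is an orthogonal projection, $\Pi\xi(0)=0$, and $J$ and $\xi(0)$ do not depend on $\Lambda$. Then $\|\xi(t)\|\le e^{\|J\|t}\|\xi(0)\|$, and variation of constants gives $\Pi\xi=O(1/\Lambda)$ on bounded intervals. By Grönwall's inequality, $\xi$ converges on those intervals to the solution of $\dot\xi=(I-\Pi)J\xi$.

*Loss.* Let $1\le\kappa<\rho_+/\gamma$. Choose $c$ and $\varepsilon$ with $c\gamma<1/\kappa$ and $c\rho_+>b$, and delete the links of $\mathbb M^-$ permanently. Since $v_i^\top D_i=cv_i^\top$, the solution converges as $\Lambda\to\infty$ to $x_i=z_iv_i$, where
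$$\dot z=-bz+cC^+z,\qquad z(0)=\mathbf 1.$$
As $C^+$ is nonnegative, $z_i(t)\ge e^{(c\rho_+-b)t}$ for every $i$. Fix a time at which this bound equals $3$. For large $\Lambda$, all $\|x_i\|\ge2$ at that time.

*Delay.* Let $\rho=\min\{\rho_+,\rho_-\}$ and $1\le\kappa<2\rho/\gamma$. Choose $c$ and $\varepsilon$ with $c\gamma<1/\kappa$ and $2c\rho>b$. Delay the links of $\mathbb M^-$ by $d$ and those of $\mathbb M^+$ by $2d$. The solution is $x(t)=\sum_{k\ge0}\xi_k(t-kd)$. Here all $\xi_k$ vanish at negative times, $\xi_{-1}=0$, $\xi_0(s)=e^{Fs}x(0)$, and
$$\dot\xi_k=F\xi_k+D\mathbb M^-\xi_{k-1}+D\mathbb M^+\xi_{k-2},\qquad \xi_k(0)=0\qquad(k\ge1).$$
The functions $\xi_k$ do not depend on $d$, and they tend to zero because $F$ is Hurwitz. Hence $x(kd+s)\to\xi_k(s)$ as $d\to\infty$, for fixed $k$ and $s\ge0$.

Apply the limit $\Lambda\to\infty$ to the finite cascade $(\xi_0,\dots,\xi_k)$. The $i$-th block of $\xi_k$ tends to $(-1)^kz_{k,i}v_i$, where $z_0=e^{-bs}\mathbf 1$ and
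$$\dot z_k=-bz_k+cC^-z_{k-1}+cC^+z_{k-2},\qquad z_k(0)=0.$$
By induction, every entry of $z_k(s)$ is at least the coefficient of $y^k$ in $\exp(-bs+c\rho s(y+y^2))$. For $k=3q$ and $s=q/(c\rho)$, that coefficient is at least
$$e^{-bq/(c\rho)}\big(q^q/q!\big)^2.$$
By Stirling's formula and $2c\rho>b$, this tends to infinity with $q$. Choosing $q$, then $\Lambda$, then $d$ large, we obtain a time at which all $\|x_i\|\ge2$.

In both cases we finally take the balls $X_i$ large enough to contain the trajectory up to that time. $\blacksquare$

### 4.2 Interconnection topologies sampled from the sphere

Let $L^2$ refer to the uniform probability measure on the unit sphere of $\mathbb R^n$. For $|t|<1$ and a unit vector $p$, write $v=tp+\sqrt{1-t^2}\,e$, where $e$ is a uniformly random unit vector orthogonal to $p$. For scalar $f\in L^2$, define
$$(V_tf)(p)=\mathbb E[f(v)],$$
$$(T_tf)(p)=E(p)\,\mathbb E[f(v)v]=t\,(V_tf)(p)\,p+\frac{\sqrt{1-t^2}}\chi\,\mathbb E[f(v)e]. \tag{4.2}$$
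The two terms in (4.2) are orthogonal. The constant $1$ and the coordinates of $\sqrt{n-1}\,e$ in $p^\perp$ are orthonormal functions of $e$, so Bessel's inequality gives
$$(V_tf)(p)^2+(n-1)\|\mathbb E[f(v)e]\|^2\le\mathbb E[f(v)^2].$$
Integrating over $p$, we obtain
$$\|T_tf\|^2\le t^2\|V_tf\|^2+\frac{1-t^2}{\tau-1}\big(\|f\|^2-\|V_tf\|^2\big). \tag{4.3}$$

Call a positive measure $\nu$ on $[-1,1]$ *admissible* if it has a bounded density $\phi$ with respect to the law of the inner product of two independent uniform unit vectors. The operator $T_\nu=\int T_t\,d\nu(t)$ then has the bounded kernel $\phi(p^\top v)E(p)v$. The operator $V_t$ acts on spherical harmonics of degree $\ell$ as multiplication by $G_\ell(t)$. Estimating the two terms of (4.2) separately therefore gives
$$\|T_\nu\|^2\le\sup_\ell\Big(\int tG_\ell(t)\,d\nu\Big)^2+\frac{\nu([-1,1])^2}{\tau-1}. \tag{4.4}$$

**Lemma 4.3.** If $\nu$ is admissible and $T_\nu\ne0$, then
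$$\kappa_{\rm loss}(n,\chi)\ge\frac{\int t_+\,d\nu}{\|T_\nu\|}.$$
If $\nu$ is also symmetric about zero, $\kappa_{\rm del}(n,\chi)$ is at least twice this ratio.

**Proof.** Let $\phi\le\bar\phi$. Draw $v_1,\dots,v_N$ independently and uniformly. Given these vectors, set $a_{ij}=a_{ji}=1$ with probability $\phi(v_i^\top v_j)/\bar\phi$, independently for $i<j$. Put $W=\frac{\bar\phi}N\{a_{ij}E(v_i)v_j\}$.

Fix $q\ge2$ and expand $\operatorname{tr}(W^\top W)^q$ over closed walks of length $2q$. A walk with distinct vertices uses distinct edges, so its expected contribution is $N^{-2q}\operatorname{tr}(T_\nu^*T_\nu)^q$. All other walks together contribute $O(1/N)$. For any $\gamma_0>\|T_\nu\|$, Markov's inequality gives
$$\mathbb P(\|W\|\ge\gamma_0)\le\gamma_0^{-2q}\|T_\nu\|^{2q-2}\|T_\nu\|_F^2+O(1/N).$$
This is below $\frac12$ if we first choose $q$ and then $N$ large.

Given $v_i$, the variables $\bar\phi\,a_{ij}(\pm v_i^\top v_j)_+$ with $j\ne i$ are independent and bounded, and have mean $\int(\pm t)_+\,d\nu$. By Hoeffding's inequality and a union bound, $\bar\phi\rho_\pm/N$ converges in probability to this mean. We apply Lemma 4.2 to a realization satisfying both estimates, and let $N\to\infty$ and $\gamma_0\downarrow\|T_\nu\|$. $\blacksquare$

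The second main result shows that the constants of Theorem 3.4 cannot be improved.

**Theorem 4.4.** Suppose that $n=1$, or $n\ge4$, or $n=3$ and $\chi\le2$. Then
$$\kappa_{\rm loss}(n,\chi)=\frac{1+\beta}2,\qquad\kappa_{\rm del}(n,\chi)=\beta.$$

**Proof.** The upper bounds are in Theorem 3.4. For $n=1$ they equal $1$, and nothing remains to be shown.

Let $n\ge3$ and $t\in[\delta,\delta+\epsilon]$, with $\epsilon$ small. Since $t^2\tau\ge\sqrt\tau\ge1$, the right side of (4.3) is nondecreasing in $\|V_tf\|$. As $\|V_t\|\le1$, we get
$$\|T_tf\|\le t\|f\|\qquad\text{for all }f.$$
For odd $f$, Lemma A.1 gives $\|V_tf\|\le t\|f\|$. When $n=3$, this uses $\delta^2\in[1/3,1/\sqrt3]$. Consequently,
$$\|T_tf\|\le g(t)\|f\|\quad\text{for odd }f,\qquad g(t)^2=t^4+\frac{(1-t^2)^2}{\tau-1}.$$
At $t=\delta$,
$$g(\delta)^2=\frac1\tau\Big(1+\frac{\sqrt\tau-1}{\sqrt\tau+1}\Big)=\frac{2}{\sqrt\tau\,(1+\sqrt\tau)}=\frac{\delta^2}{\beta^2}.$$

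The substitution $v\mapsto-v$ shows that $T_{-t}=T_t$ on odd functions and $T_{-t}=-T_t$ on even functions. Moreover, $T_t$ reverses parity, so the images of these two subspaces are orthogonal. For $\sigma\in[0,1]$ it follows that
$$\Big\|\frac{1+\sigma}2T_t+\frac{1-\sigma}2T_{-t}\Big\|\le\max\{g(t),\sigma t\}.$$

Let $\nu$ have Lebesgue density $(1\pm\sigma)/(2\epsilon)$ on $\pm[\delta,\delta+\epsilon]$. This measure is admissible. For $\sigma\le1/\beta$, as $\epsilon\to0$,
$$\limsup\|T_\nu\|\le\delta/\beta,\qquad\int t_+\,d\nu\to(1+\sigma)\delta/2.$$
Lemma 4.3 with $\sigma=1/\beta$ gives $\kappa_{\rm loss}\ge(1+\beta)/2$. With $\sigma=0$ it gives $\kappa_{\rm del}\ge\beta$. $\blacksquare$

For fixed $n\ge4$, these margins grow like $\chi^{1/2}$. In dimensions two and three the growth is slower.

**Theorem 4.5.** As $\chi\to\infty$, both $\kappa_{\rm loss}(3,\chi)$ and $\kappa_{\rm del}(3,\chi)$ are of order $\chi^{1/3}$. Furthermore, $\kappa_{\rm loss}(2,\chi)=\frac1\pi\ln\chi+O(\ln\ln\chi)$, and $\kappa_{\rm del}(2,\chi)$ is of order $\ln\chi$.

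**Proof.** The upper bounds are in Theorem 3.4. For the lower bounds we apply Lemma 4.3 to symmetric measures.

For $n=3$, set $t_0=\frac12\chi^{-2/3}$, and let $\nu$ be the uniform probability measure on $\{t_0/2\le|t|\le t_0\}$. The integral $\int tG_\ell\,d\nu$ vanishes for even $\ell$. By Lemma A.1(iii), it is $O(t_0^{3/2})$ uniformly in odd $\ell$. Thus (4.4) gives $\|T_\nu\|=O(1/\chi)$, while $\int t_+\,d\nu\ge t_0/4$.

For $n=2$, let $z=re^{\mathrm i\vartheta}$ with $0<r<1$, and put $m=2r/(1-r^2)$. Let $\nu$ be the image under $t=\cos\vartheta$ of the measure
$$\frac{r(1+r^2)}{|1+z^2|^2}\,\frac{d\vartheta}\pi,\qquad0\le\vartheta<2\pi.$$
It is admissible and symmetric, and its mass is $m$. We have
$$\frac{r(1+r^2)\cos\vartheta}{|1+z^2|^2}=\operatorname{Re}\frac z{1+z^2}=\sum_{j\ge0}(-1)^jr^{2j+1}\cos\big((2j+1)\vartheta\big).$$
Hence $|\int tG_\ell\,d\nu|\le1$ for all $\ell$, and $\int t_+\,d\nu=\frac1\pi\operatorname{arsinh}m$. By (4.4),
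$$\frac{\int t_+\,d\nu}{\|T_\nu\|}\ge\frac{\operatorname{arsinh}m}{\pi\sqrt{1+m^2/\chi^2}}.$$
Taking $m=\chi/\ln\chi$ finishes the proof. $\blacksquare$

**Remark 4.6.** The lower bounds use only linear subsystems, undirected topologies and, in the case of loss, permanent failures. For $\chi=1$ the subsystems and coupling matrices are identical, and only the controllers differ. The extremal networks are dense and use large feedback gains, so smaller margins may suffice under further restrictions, as in Lemma 3.5. For $n\ge2$, no finite margin works for all invertible coupling matrices at once.

## 5 Case study: Benchmarks and a fragile ring

### 5.1 Margins for the benchmarks

Table 1 lists some values given by Theorem 4.4.

**Table 1.** Exact margins, rounded to four decimals.

| $n$ | $\chi$ | $\kappa_{\rm loss}$ | $\kappa_{\rm del}$ |
|---|---|---|---|
| 3 | 1 | 1.0844 | 1.1688 |
| 3 | 2 | 1.2071 | 1.4142 |
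| 4 | 1 | 1.1124 | 1.2247 |
| 4 | 10 | 2.0145 | 3.0290 |
| 100 | 1 | 1.6726 | 2.3452 |

In the directed ring, line, star and binary topologies of Akbarzadeh et al. (2024), each subsystem has at most one incoming link. By Lemma 3.5(i), certificates for these topologies tolerate loss and delay without extra margin. The Duffing subsystems share a coupling matrix of rank one, so by Lemma 3.5(ii) the same holds for them on every topology.

The Lorenz and Chen subsystems have $n=3$ and $\chi=1$. For these, margins $1.085$ and $1.169$ suffice for loss and delay, respectively. This holds on every topology and for every size, even if each subsystem learns a different certificate.

### 5.2 A bidirectional ring of eight identical subsystems

Consider $\dot x_j=u_j+0.577\,(x_{j-1}+x_{j+1})$ in $\mathbb R^2$, with indices modulo $8$. Use (4.1) with $\chi=1$, $c=0.577$, $\varepsilon=10^{-3}$, $\Lambda=10^3$ and
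$$v_j=[\cos(j\pi/8);\ \sin(j\pi/8)],\qquad j=1,\dots,8.$$

The Gram matrix of $\{a_{ij}v_j\}$ is $2I+S/\sqrt2$. Here $S$ is the signed adjacency matrix of two disjoint four-cycles, each with one negative edge. Since $S^2=2I$, we get $\gamma^2=3$. Using $\|\mathbb M\|=2$ and $Q_j^{-1}=\Lambda^{-1}I+(1-\Lambda^{-1})v_jv_j^\top$, we obtain
$$\|\{a_{ij}D_iQ_j^{-1/2}\}\|^2\le c^2(3+\Lambda^{-1})<0.9992.$$
By Lemma 4.1, the ring is certified with margin $1$. Its closed-loop matrix is symmetric and negative definite.

Now cut the edge between subsystems $8$ and $1$. At $x_j=\sin(j\pi/9)v_j$, the Rayleigh quotient of the new closed-loop matrix is
$$2c\cos(\pi/8)\cos(\pi/9)-1.0015>0.0003.$$
This matrix therefore has a positive eigenvalue.

No block of a corresponding eigenvector can vanish. Otherwise its quadratic form would be a sum over at most two subpaths, on each of which it agrees with the negative definite form of the intact ring. A small multiple of this eigenvector lies in $X_0$. For sufficiently large $X_j$, its trajectory brings all eight subsystems into their unsafe sets.

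## 6 Conclusion

For full-state links and coupling matrices of bounded condition number, rescaling the topology in one LMI makes compositional data-driven certificates robust to link loss, or to constant delays on initially empty links. The required factor does not depend on the size of the network, its topology or the data. We found it exactly for $n\ge4$ and for $n=3$ with $\chi\le2$, and we found its order of growth for $n=2$ and $n=3$. The remaining exact values in these two dimensions are open, as is the corresponding question for time-varying delays.

## References

Ahmed, M., Cheung, T.-M., Hatami, H. and Sareen, K. (2024), Communication complexity and discrepancy of halfplanes, *SoCG 2024*, LIPIcs 293, 5:1–5:17.

Akbarzadeh, O., Nejati, A. and Lavaei, A. (2024), From data to control: A formal compositional framework for large-scale interconnected networks, arXiv:2409.12469.

Arcak, M., Meissen, C. and Packard, A. (2016), *Networks of Dissipative Systems*, Springer.

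Ben-Tal, A. and Nemirovski, A. (2002), On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.* 12, 811–833.

Dai, F. and Xu, Y. (2013), *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer.

De Persis, C. and Tesi, P. (2020), Formulas for data-driven control: Stabilization, optimality, and robustness, *IEEE Trans. Automat. Control* 65, 909–924.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977), Spherical codes and designs, *Geom. Dedicata* 6, 363–388.

Feige, U. and Schechtman, G. (2002), On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures Algorithms* 20, 403–440.

Hatami, H., Hosseini, K. and Lovett, S. (2022), Sign-rank vs. discrepancy, *Theory Comput.* 18(19), 1–22.

König, H. and Tomczak-Jaegermann, N. (1994), Norms of minimal projections, *J. Funct. Anal.* 119, 253–280.

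Kwapień, S. and Pełczyński, A. (1970), The main triangle projection in matrix spaces and its applications, *Studia Math.* 34, 43–67.

Lovász, L. and Szegedy, B. (2006), Limits of dense graph sequences, *J. Combin. Theory Ser. B* 96, 933–957.

Prajna, S. and Jadbabaie, A. (2004), Safety verification of hybrid systems using barrier certificates, *HSCC 2004*, 477–492.

Schoenberg, I. J. (1942), Positive definite functions on spheres, *Duke Math. J.* 9, 96–108.

Šiljak, D. D. (1978), *Large-Scale Dynamic Systems: Stability and Structure*, North-Holland.

Srinivasan, S. and Yehudayoff, A. (2023), The discrepancy of greater-than, arXiv:2309.08703.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th edn, American Mathematical Society.

## A Appendix

We use the following classical facts (Dai and Xu, 2013, Chapters 1–2).

- The polynomial $G_\ell$ has the parity of $\ell$, and $|G_\ell|\le1$ on $[-1,1]$.
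- By the addition theorem, $G_\ell(p^\top v)=\sum_kY_k(p)Y_k(v)$ for suitably normalized real spherical harmonics $Y_k$ of degree $\ell$.
- For every spherical harmonic $Y$ of degree $\ell$, one has $V_tY=G_\ell(t)Y$.
- For $n=2$, $G_\ell(\cos\vartheta)=\cos\ell\vartheta$. For $n=4$, $G_\ell(\cos\vartheta)=\frac{\sin((\ell+1)\vartheta)}{(\ell+1)\sin\vartheta}$.

For $n=3$, the $G_\ell$ are the Legendre polynomials. They satisfy $(1-t^2)G_\ell'=\ell(G_{\ell-1}-tG_\ell)$ and Bernstein's inequality (Szegő, 1975, Theorem 7.3.3):
$$G_\ell(t)^2\le\frac2{\pi\ell\sqrt{1-t^2}}\qquad(\ell\ge1,\ |t|<1). \tag{A.1}$$

**Lemma A.1.** Let $\ell$ be odd.

(i) If $n\ge4$, then $|G_\ell(t)|\le|t|$ on $[-1,1]$.

(ii) If $n=3$, the same bound holds for $\frac13\le t^2\le\frac23$.

(iii) If $n=3$, then $|G_\ell(t)|\le C\sqrt{|t|}$ for $|t|\le\frac12$, with an absolute constant $C$.

**Proof.** (i) For $n=4$ and $\ell+1=2j$, the claim follows from $|\sin2j\vartheta|\le j|\sin2\vartheta|$. For $n>4$, the kernel $G_\ell(p^\top v)$ is positive semidefinite, and it remains so on the unit sphere of $\mathbb R^4$. By Schoenberg (1942), $G_\ell$ is then a nonnegative combination of the polynomials for $n=4$. Only odd degrees occur, and evaluation at $t=1$ shows that the coefficients sum to one.

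(ii) The case $\ell=1$ is an equality. For $\ell\ge3$, use (A.1) and the fact that $t^2\sqrt{1-t^2}>0.27>2/(3\pi)$ on the stated range.

(iii) On $[-\frac12,\frac12]$, inequality (A.1) and the derivative identity give $|G_\ell|\le C\ell^{-1/2}$ and $|G_\ell'|\le C\ell^{1/2}$. Since $G_\ell(0)=0$, we obtain
$$|G_\ell(t)|\le C\min\{\ell^{-1/2},|t|\ell^{1/2}\}\le C\sqrt{|t|}.\qquad\blacksquare$$
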